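# Cone Ratio Data Envelopment Analysis and Nondominated Solutions: An Exact Criterion for Equivalence and the Size of the Exceptional Set

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Charnes, Cooper, Wei and Huang showed that a nondominated unit in the cone ratio model is DEA-efficient, provided a certain set depending on the data is closed. We drop this proviso and study the exceptional data, for which a given unit is nondominated but not DEA-efficient.

Let there be $n$ units and $d$ inputs and outputs in all, and let $F$ be the cone of feasible changes in the unit's intensity vector. Under constant returns to scale, there are no exceptional data if and only if $F$ is polyhedral or $d=2$. For arbitrary cones, the exceptional data have Hausdorff codimension at least one, and we give a necessary and sufficient condition for their hypersurface measure to be positive. If $F$ is closed, the codimension is at least two. Neither criterion depends on the multiplier cones. For $d\ge3$, codimension one is attained when $n\ge3$, and codimension two is attained with $F$ closed when $n>d$. Under variable, nonincreasing or nondecreasing returns, there are no exceptional data if and only if $F$ is polyhedral.

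**KEY WORDS:** Data Envelopment Analysis, Cone Ratio Models, Proper Efficiency, Polyhedral Cones, Hausdorff Measure

## 1. Introduction

The cone ratio model of Charnes, Cooper, Wei and Huang [1] evaluates $\mathrm{DMU}_o$, one of $n$ units with $m$ inputs and $s$ outputs, by the program

$$
(CR)\quad\begin{cases}\max\ \mu^Ty_o\\ \text{s.t. } X^Tw-Y^T\mu\in K,\\ \qquad w^Tx_o=1,\quad (w,\mu)\in W.\end{cases}
$$

Put $d=m+s$, and write $S^+=-S^*$ for the negative of the polar of a cone $S$. The standing assumptions are as follows.

- $W\subset E^d_+$ is a closed convex cone with $\operatorname{Int}W\ne\emptyset$, and $C=W^+$.
- $K\subset E^n_+$ is a closed convex cone. Thus $K^+$ contains the unit vectors $\delta_1,\dots,\delta_n$.
- $X=[x_1,\dots,x_n]$ and $Y=[y_1,\dots,y_n]$, with $(x_j,y_j)\in\operatorname{Int}C$.

In [1], $W$ is a product $V\times U$. We allow a joint cone, following Yu, Wei and Brockett [2]. When $W$ and $K$ are orthants, (CR) is the CCR model [3].

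Let $Z$ be the $d\times n$ matrix with columns $z_j=(x_j,-y_j)$. Each column ranges over the open cone $O=\{(x,-y):(x,y)\in\operatorname{Int}C\}$. The admissible data therefore form an open set $\mathcal D\subset E^{dn}$. We write $e$ for a vector of ones and use three elementary facts.

(I) $S^{++}=\operatorname{cl}S$ for every convex cone $S$. Both $W$ and $C$ are pointed.

(II) If $p\in W$ and $c\in C$ are nonzero, and one of them is an interior point, then $p\cdot c>0$.

(III) If $p=(w,\mu)\in W$ with $w\neq0$ and $\mu\ne0$, then $p\cdot z=0$ for some $z\in O$. Indeed, take $x=(e\cdot\mu)e$ and $y=(e\cdot w)e$.

**Definition 1.** $\mathrm{DMU}_o$ is *DEA-efficient* if (CR) has a feasible solution $(w,\mu)\in\operatorname{Int}W$ with $\mu^Ty_o=1$. It is *weakly DEA-efficient* if this holds with $W$ in place of $\operatorname{Int}W$.

Such solutions are optimal, because $K\subset E^n_+$. The production possibility set is

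$$T=\{(x,y):(x,-y)\in Z\lambda+C\text{ for some }\lambda\in K^+\}.$$

**Definition 2.** $\mathrm{DMU}_o$ is *nondominated* if no $(x,y)\in T$ has $z_o-(x,-y)\in C\setminus\{0\}$. It is *weakly nondominated* if this holds with $\operatorname{Int}C$ in place of $C\setminus\{0\}$.

DEA efficiency implies nondominance. The main result of [1], its Theorem 2, is the converse under "Assumption (A)". That assumption requires a cone built from the data and from an optimal solution of an auxiliary program to be closed. Our subject is the set on which the converse fails:

$$\mathcal G=\{Z\in\mathcal D:\ \mathrm{DMU}_o\text{ is nondominated but not DEA-efficient}\}.$$

It is governed by three cones that do not involve the data:

$$F=K^++\mathbb R\delta_o,\qquad K_o=F^+=\{k\in K:k_o=0\},\qquad H=K_o^+=\operatorname{cl}F.$$

In section 2 we show that $\mathcal G$ is empty if and only if $F$ is polyhedral or $m=s=1$ (Theorem 1).

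Section 3 contains the principal results. The Hausdorff dimension of $\mathcal G$ is at most $dn-1$, and at most $dn-2$ if $F$ is closed (Theorem 2). We determine exactly the cones $K$ for which $\mathcal G$ has positive $(dn-1)$-dimensional measure (Theorem 3). The answer depends on $W$ only through $d$. For every $W$ with $d\ge3$, a suitable $K$ attains the first bound if $n\ge3$ (Example 2), and another attains the second if $n>d$ (Theorem 4). Section 4 gives the counterparts of Theorems 1 and 2 for the other returns to scale considered in [2].

DEA efficiency is a form of proper efficiency, and Lemma 2 below is the usual separation argument for that notion (see Benson [4]). Efficient points of polyhedral problems are properly efficient, by Isermann [5] for the orthant and by Boţ, Grad and Wanka [6] for general ordering cones. Sufficiency of polyhedrality in Theorem 1 is their argument. Necessity combines a construction of data with the characterization of polyhedral cones by Mirkil [7] and Klee [8]. Che, Kim, Kojima and Ryan [9] characterize Pareto optima of closed convex sets by sequences of weight vectors, whereas DEA efficiency asks for a single one.

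The closest results on size concern closedness of linear images. Borwein and Moors [10] for closed convex cones, and Dinh and Pham [11] for closed convex sets, show that the maps with nonclosed image form a $\sigma$-porous set. For the semidefinite cone, the Zariski closure of these maps is a hypersurface (Jiang and Sturmfels [12]). These results do not cover a nonclosed $F$, and they give neither codimension two nor the criterion of Theorem 3. Pataki and Tunçel [13] use Hausdorff dimension to measure exceptional data in scalar conic programs. The parametrization of complementary pairs in section 3 is due to Moreau [14] and Minty [15].

## 2. Equivalence of DEA Efficiency and Nondominance for All Data

**Lemma 1.** Let $Z\in\mathcal D$.

(i) $\mathrm{DMU}_o$ is nondominated if and only if $ZF\cap(-C)=\{0\}$. It is weakly nondominated if and only if $ZF\cap(-\operatorname{Int}C)=\emptyset$.

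(ii) It is DEA-efficient if and only if $Z^Tp\in K_o$ for some $p\in\operatorname{Int}W$. It is weakly DEA-efficient if and only if this holds for some $p\in W\setminus\{0\}$.

*Proof.* (i) Since $C$ is pointed, $\mathrm{DMU}_o$ is dominated exactly when $Z(\lambda-\delta_o)\in-C\setminus\{0\}$ for some $\lambda\in K^+$. The positive multiples of the vectors $\lambda-\delta_o$ make up $F$. Indeed, for $\tau>|t|$,

$$\lambda+t\delta_o=\tau(\lambda'-\delta_o),\qquad \lambda'=\frac{\lambda+(t+\tau)\delta_o}{\tau}\in K^+.$$

The weak case is the same, using $C+\operatorname{Int}C=\operatorname{Int}C$.

(ii) For $p=(w,\mu)\in W\setminus\{0\}$, the condition $Z^Tp\in K_o$ says that $X^Tw-Y^T\mu\in K$ and $w\cdot x_o=\mu\cdot y_o$. The sum of the last two numbers is positive by (II). So $p$ can be scaled to make both equal to 1. Q.E.D.

**Lemma 2.** Let $G\subset E^n$ be any convex cone containing $0$.

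(i) Some $p\in\operatorname{Int}W$ has $Z^Tp\in G^+$ if and only if $\operatorname{cl}(ZG)\cap(-C)=\{0\}$.

(ii) Some $p\in W\setminus\{0\}$ has $Z^Tp\in G^+$ if and only if $ZG\cap(-\operatorname{Int}C)=\emptyset$.

(iii) If no $p$ as in (i) exists, then $Zg\in-C$ for some nonzero $g\in\operatorname{cl}G$.

*Proof.* The condition $Z^Tp\in G^+$ means $p\in(ZG)^+$, so both "only if" statements follow from (II).

If $(ZG)^+$ misses $\operatorname{Int}W$, separation gives a nonzero $c\in C$ with $-c\in(ZG)^{++}=\operatorname{cl}(ZG)$. This proves (i). Separating $ZG$ from $-\operatorname{Int}C$ proves (ii).

In (iii), the convex sets $G^+$ and $Z^T(\operatorname{Int}W)$ are disjoint. Hence some $g\ne0$ satisfies $g\cdot k\ge p\cdot Zg$ for all $k\in G^+$ and $p\in W$. Taking $p=0$ gives $g\in\operatorname{cl}G$, and taking $k=0$ gives $Zg\in-C$. Q.E.D.

In particular, weak DEA efficiency and weak nondominance always coincide, so Assumption (B) in Theorem 4 of [1] can be deleted. Assumption (A) cannot.

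**Theorem 1.** DEA efficiency and nondominance of $\mathrm{DMU}_o$ are equivalent for all $Z\in\mathcal D$ if and only if $F$ is polyhedral or $m=s=1$.

*Proof.* If $F$ is polyhedral, then $ZF$ is closed. If $d=2$, then $ZF$ is a plane convex cone containing the line $\mathbb Rz_o$, and is again closed. In both cases Lemmas 1 and 2(i) give the equivalence.

Now let $d\ge3$ and let $F$ be nonpolyhedral. By Lemma A2 (see Appendix), there are $a,b\in E^n$ such that

$$a\in K_o,\qquad b\cdot g\ge0\ \text{ for }g\in F\cap a^\perp,\qquad b+ta\notin K_o\ \text{ for all }t\in\mathbb R.\tag{1}$$

Since $\pm\delta_o\in F$, we have $a_o=b_o=0$.

Choose $\hat p\in\operatorname{Int}W$ and, by (III), $z\in O$ with $\hat p\cdot z=0$. The set $z^\perp\setminus\{0\}$ is connected, and it contains both $\hat p$ and $-\hat p\notin W$. It therefore contains some $\bar p\in\partial W$. A supporting hyperplane at $\bar p$ gives $c\in C\setminus\{0\}$ with $\bar p\cdot c=0$. For small $\varepsilon>0$, the matrix

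$$Z=ze^T+\varepsilon(\bar pa^T+cb^T)\tag{2}$$

belongs to $\mathcal D$ and has $z_o=z$.

Suppose $g\in F$ and $Zg\in-C$. Then $0\ge\bar p\cdot Zg=\varepsilon|\bar p|^2\,a\cdot g$. By (1), $a\cdot g=0$ and $b\cdot g\ge0$. Thus $\hat p\cdot Zg=\varepsilon(\hat p\cdot c)(b\cdot g)\ge0$, and (II) forces $Zg=0$. So $\mathrm{DMU}_o$ is nondominated.

For any $p\in\operatorname{Int}W$ we have $p\cdot c>0$, so (1) gives

$$Z^Tp-(p\cdot z)e=\varepsilon\big((p\cdot\bar p)a+(p\cdot c)b\big)\notin K_o.\tag{3}$$

If $Z^Tp\in K_o$, then $p\cdot z=0$, which contradicts (3). So $\mathrm{DMU}_o$ is not DEA-efficient. Q.E.D.

The condition can be read directly from $K$.

**Proposition 1.** $F$ is polyhedral if and only if $K_o$ is polyhedral and there is a constant $\gamma$ with

$$\operatorname{dist}(k,K_o)\le\gamma k_o\quad\text{for all }k\in K.$$

*Proof.* Either condition makes $K_o$ polyhedral. Let $h_1,\dots,h_r$ generate $H$, and put

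$$\varphi(k)=\max\{0,-h_1\cdot k,\dots,-h_r\cdot k\}.$$

The cone $F$ is polyhedral exactly when it contains every $h_i$. This means that $h_i+t\delta_o\in K^+$ for all $i$ and some $t\ge0$, that is, $\varphi(k)\le tk_o$ on $K$.

Since $\varphi$ is Lipschitz and vanishes on $K_o$, it is at most a constant times $\operatorname{dist}(\cdot,K_o)$. The reverse inequality, with another constant, is Hoffman's bound [16] for the system $h_i\cdot k\ge0$ defining $K_o$. Q.E.D.

For instance, let $K=K'+K''$, where $K'\subset E^n_+$ is a polyhedral cone and $K''$ is any closed convex cone in $\operatorname{Int}E^n_+\cup\{0\}$. Then $K_o=K'_o$, and $|k''|$ is at most a constant times $k''_o$ on $K''$. So the equivalence holds for every unit, every $W$ and all data, although $K$ need not be polyhedral. Polyhedrality of $K_o$ alone is not enough.

**Example 1.** Let $W=E^3_+$, $K=\{k\in E^3_+:k_2^2\le k_1k_3\}$, $o=1$, and

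$$x_1=(1,1),\quad x_2=(1,2),\quad x_3=(2,1),\quad y_1=y_2=y_3=1.$$

If $Z^Tp\in K_o$, then $Z^Tp=(0,w_2,w_1)$, which forces $w_2=0$. So $\mathrm{DMU}_1$ is not DEA-efficient.

Every $g\in F$ has $g_3\ge0$. Testing against $(\tau^2,\tau,1)\in K$ as $\tau\downarrow0$ shows that $g_3=0$ implies $g_2\ge0$. With $t=e\cdot g$ we have $Zg=(t+g_3,\,t+g_2,\,-t)$. Hence $Zg\le0$ implies $Zg=0$, and $\mathrm{DMU}_1$ is nondominated.

## 3. The Size of the Exceptional Set

Let $\mathcal H^r$ denote $r$-dimensional Hausdorff measure. We call a set *countably $r$-rectifiable* if it is covered by countably many Lipschitz images of subsets of $E^r$. Such a set has Hausdorff dimension at most $r$. We use the following consequence of the area formula [17, 3.2.3].

(IV) Let $\Phi$ be a locally Lipschitz map from an $r$-dimensional $C^1$ manifold into $E^N$, $N\ge r$, and let $R$ be a Borel set. Then $\mathcal H^r(\Phi(R))>0$ if and only if $D\Phi$ exists and is injective on a subset of $R$ of positive measure.

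Let $\Pi_S$ denote the nearest point projection onto $S$. For $\xi\in E^d$ and $\eta\in E^n$ put

$$p=\Pi_W\xi,\quad c=p-\xi,\qquad g=\Pi_H\eta,\quad k=g-\eta.$$

By Moreau's decomposition [14], $(p,c)$ is the unique pair in $W\times C$ with $p-c=\xi$ and $p\cdot c=0$. Likewise, $(g,k)$ is the unique pair in $H\times K_o$ with $g-k=\eta$ and $g\cdot k=0$.

For a closed convex cone $S$, the map $\Pi_S$ is 1-Lipschitz and is the gradient of the convex function $|\Pi_S|^2/2$. So the derivatives $P=D\Pi_W(\xi)$ and $Q=D\Pi_H(\eta)$ exist almost everywhere, and are symmetric with eigenvalues in $[0,1]$. Multiplying one member of a Moreau pair by a positive number gives another such pair. Therefore

$$Pp=p,\quad Pc=0,\qquad Qg=g,\quad Qk=0.\tag{4}$$

**Definition 3.** Where $Q$ exists, let $\alpha(\eta)=\dim\ker(I-Q)$. Put

$$\Omega=\{\eta\in E^n:\ Q\text{ exists},\ \ \Pi_H\eta\notin F,\ \ \alpha(\eta)\le d-1\}.$$

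If $H$ is polyhedral, then for almost every $\eta$ the number $\alpha(\eta)$ is the dimension of the smallest face containing $\Pi_H\eta$. The Borel set $\Omega$ depends only on $K$, $o$ and $d$.

We shall parametrize the solutions $Z$ of

$$Z^Tp=k,\qquad Zg=-c.\tag{5}$$

Fix $\sigma,\rho>0$. The sets $\Sigma=\{\xi:|p|=\sigma\}$ and $\Sigma'=\{\eta:|g|=\rho\}$ are $C^1$ hypersurfaces, with tangent spaces $p^\perp$ and $g^\perp$. The functions $|p|$ and $|g|$ have unit gradient wherever they are positive. The coarea formula [17, 3.2.11] therefore gives:

(V) A Borel subset of $\{\xi:p\ne0\}$ is Lebesgue null if and only if it meets $\Sigma$ in an $\mathcal H^{d-1}$-null set for almost every $\sigma$. The corresponding statement holds for $\Sigma'$ and $\rho$.

Suppose $p_i\ne0$ and $g_l\ne0$. Let $M$ denote $Z$ with row $i$ and column $l$ deleted. For each $M$, system (5) has exactly one solution. The equations $(Z^Tp)_j=k_j$, $j\ne l$, determine row $i$ outside column $l$. Then $Zg=-c$ determines column $l$. The one remaining equation follows from

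$$g\cdot(Z^Tp-k)=-p\cdot c-g\cdot k=0.$$

Denote this solution by $\Phi(\xi,\eta,M)$. There is one such map for each pair $(i,l)$. It is rational in $(p,c,g,k,M)$, and hence locally Lipschitz. Its domain is an open subset of $\Sigma\times\Sigma'\times E^{(d-1)(n-1)}$, a manifold of dimension $dn-1$.

Finally, let $\Gamma=\{p\in\partial W:|p|=\sigma\}$. It is the radial image of the relative boundary of the convex body $\{p\in W:e\cdot p=1\}$. So it is locally bi-Lipschitz equivalent to open subsets of $E^{d-2}$.

**Lemma 3.** Every $Z\in\mathcal G$ is a value of one of the maps $\Phi$ at a point where either

(a) $c=0$ and $\xi\in\Gamma$, or

(b) $c\ne0$ and $g\notin F$.

*Proof.* Lemmas 1 and 2(ii) give $p\in W\setminus\{0\}$ with $k=Z^Tp\in K_o$. Since the unit is not DEA-efficient, $p\in\partial W$. Lemma 2(iii) gives $g\in H\setminus\{0\}$ with $c=-Zg\in C$. Scale so that $|p|=\sigma$ and $|g|=\rho$.

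The nonnegative numbers $p\cdot c$ and $g\cdot k$ have sum zero, so both vanish. Thus $(p,c)$ and $(g,k)$ are the Moreau pairs of $\xi=p-c$ and $\eta=g-k$. If $c=0$, we have (a). If $c\ne0$, nondominance gives $g\notin F$. Q.E.D.

**Theorem 2.** $\mathcal G$ is a countably $(dn-1)$-rectifiable Borel set. If $F$ is closed, then $\mathcal G$ is countably $(dn-2)$-rectifiable.

*Proof.* The sets $F$, $C\setminus\{0\}$ and $\operatorname{Int}W$ are $\sigma$-compact. By Lemma 1, the dominated data and the DEA-efficient data are both projections of $\sigma$-compact sets. So $\mathcal G$ is Borel.

The first rectifiability statement follows from Lemma 3. If $F$ is closed, then $F=H$ and case (b) cannot occur. The parameters in case (a) lie in $\Gamma\times\Sigma'\times E^{(d-1)(n-1)}$, which is countably $(dn-2)$-rectifiable. Q.E.D.

To decide when the larger size occurs, we compute the kernel of $D\Phi$. At a point where $P$ and $Q$ exist, put

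$$A_1=\ker(I-P)\cap p^\perp,\qquad A_2=\operatorname{range}P\cap p^\perp,\qquad B=\ker(I-Q)\cap g^\perp.$$

By (4), their dimensions are $\dim\ker(I-P)-1$, $\operatorname{rank}P-1$ and $\alpha(\eta)-1$. Consider two conditions on $Z=\Phi(\xi,\eta,M)$:

(R1) No nonzero $b\in B$ satisfies $a^TZb=0$ for all $a\in A_2$.

(R2) No nonzero $a\in A_1$ satisfies $a^TZb=0$ for all $b\in B$.

**Lemma 4.** Where $P$ and $Q$ exist, $\Phi$ is differentiable. If (R1) fails, $D\Phi$ is not injective. If (R1) and (R2) hold, $D\Phi$ is injective.

*Proof.* Differentiability follows from the chain rule. For a tangent vector $(\xi',\eta',M')$, put

$$p'=P\xi',\quad c'=p'-\xi',\qquad g'=Q\eta',\quad k'=g'-\eta'.$$

By (4), $p'\perp p$ and $g'\perp g$. The image $Z'$ of the tangent vector has submatrix $M'$ and satisfies

$$Z'^Tp=k'-Z^Tp',\qquad Z'g=-c'-Zg'.$$

These relations determine $Z'$. Hence $Z'=0$ if and only if

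$$M'=0,\qquad Z^Tp'=k',\qquad Zg'=-c'.\tag{6}$$

If (6) holds, then

$$0=-p'\cdot c'-g'\cdot k'=\xi'^TP(I-P)\xi'+\eta'^TQ(I-Q)\eta'.$$

Both matrices on the right are positive semidefinite. It follows that

$$Pp'=p',\quad Pc'=0,\qquad Qg'=g',\quad Qk'=0.\tag{7}$$

Suppose (R1) and (R2) hold, and take a vector in the kernel. By (7), $p'\in A_1$, and $p'^TZb=k'\cdot b=0$ for all $b\in B$. So $p'=0$. Similarly $g'\in B$, and $a^TZg'=-a\cdot c'=0$ for all $a\in A_2$. So $g'=0$. Now (6) gives $k'=0$ and $c'=0$, and the tangent vector is zero.

Suppose instead that $b$ violates (R1). Since also $p^TZb=k\cdot b=0$, the vector $Zb$ is orthogonal to $A_2+\mathbb Rp=\operatorname{range}P$. Then $(\xi',\eta',M')=(Zb,b,0)$ is a nonzero tangent vector satisfying (6). Q.E.D.

**Lemma 5.** Suppose $p=(w,\mu)\in W$ has $w\ne0$ and $\mu\ne0$, and $g$ has coordinates of both signs. Then the affine space $\mathcal A$ of solutions of (5) meets $\mathcal D$.

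*Proof.* Take $z\in O\cap p^\perp$ by (III), and take $h\in E^n$ with positive coordinates and $h\cdot g=0$. If $Z^0\in\mathcal A$, then $Z^0+tzh^T\in\mathcal A$. For large $t$, all its columns lie in the open cone $O$. Q.E.D.

**Theorem 3.** $\mathcal H^{dn-1}(\mathcal G)>0$ if and only if $\Omega$ has positive Lebesgue measure.

*Proof.* First suppose $\Omega$ is null. By (V), choose $\sigma$ and $\rho$ so that, at almost every point of $\Sigma\times\Sigma'$, both $P$ and $Q$ exist and $\eta\notin\Omega$.

The parameters in case (a) of Lemma 3 form a null set. At almost every parameter in case (b) we have $\alpha(\eta)\ge d$, so $\dim B\ge d-1$. On the other hand, $Pc=0$ with $c\ne0$ gives $\dim A_2\le d-2$. Hence (R1) fails. Lemmas 3 and 4 and (IV) now give $\mathcal H^{dn-1}(\mathcal G)=0$.

Conversely, suppose $\Omega$ has positive measure.

*Step 1: choice of $\eta$ and $\xi$.* Both $F$ and $H$ are invariant under translation along $\delta_o$, and $\Pi_H$ commutes with these translations. So $\Omega$ and $\alpha$ are invariant under them, and $Q\delta_o=\delta_o$.

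Since $F\supset E^n_++\mathbb R\delta_o$, a vector $g\notin F$ has a negative coordinate with index different from $o$. In particular, $g$ and $\delta_o$ are independent, and $\alpha\ge2$ on $\Omega$. There is therefore an integer $r$, $2\le r\le d-1$, such that

$$\Omega_r=\{\eta\in\Omega:\alpha(\eta)=r,\ \eta_o>0\}$$

has positive measure. On $\Omega_r$ we have $g_o=\eta_o>0$, so $g$ has coordinates of both signs.

By Lemma A3 (see Appendix), there is a Borel set $\Xi\subset E^d$ of positive measure on which $P$ exists and

$$w\ne0,\quad\mu\ne0,\quad c\ne0,\quad \dim\ker(I-P)\le r\le\operatorname{rank}P.$$

By (V), choose $\sigma$ and $\rho$ so that $\Xi\cap\Sigma$ and $\Omega_r\cap\Sigma'$ have positive surface measure. Fix $\xi$ and $\eta$ in these two sets.

*Step 2: choice of $Z$.* We have $\dim A_1\le\dim B\le\dim A_2$. The space $\mathcal A$ is a translate of $\{N:N^Tp=0,\ Ng=0\}$. So, as $Z$ ranges over $\mathcal A$, the form $a^TZb$ ranges over all bilinear forms on $p^\perp\times g^\perp$.

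Each of (R1) and (R2) is thus a maximal rank condition that holds outside a proper algebraic subset of $\mathcal A$. By Lemma 5, both hold on a nonempty relatively open subset of $\mathcal A\cap\mathcal D$.

*Step 3: every such $Z$ belongs to $\mathcal G$.* Since $g\in\operatorname{cl}F$, the nonzero vector $-c=Zg$ lies in $\operatorname{cl}(ZF)\cap(-C)$. By Lemmas 1 and 2(i), the unit is not DEA-efficient.

Suppose it is dominated, so that $Z\hat g=-\hat c$ with $\hat g\in F$ and $\hat c\in C\setminus\{0\}$. By (5), $p\cdot\hat c+k\cdot\hat g=0$, and so both terms vanish. For $t\ge0$, Moreau's decomposition gives

$$\Pi_W(\xi-t\hat c)=p,\qquad \Pi_H(\eta+t\hat g)=g+t\hat g.$$

Hence $P\hat c=0$ and $Q\hat g=\hat g$. Choose $\tau$ so that $b=\hat g-\tau g$ is orthogonal to $g$. Then $b\in B$ and $Zb=\tau c-\hat c\in\ker P$. By (R1), $b=0$.

Thus $\hat g=\tau g$ and $\hat c=\tau c$. Since $C$ is pointed and $c,\hat c\neq0$, we have $\tau>0$. Then $g\in F$, contrary to $\eta\in\Omega$.

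*Step 4: conclusion.* Choose $(i,l)$ so that $p_ig_l\ne0$ for a positive measure set of the pairs $(\xi,\eta)$ of Step 1. For each such pair, Steps 2 and 3 and Lemma 4 give a nonempty open set of $M$ at which $\Phi\in\mathcal G$ and $D\Phi$ is injective. The set of parameters with these two properties is Borel, and it has positive measure by Fubini's theorem. By (IV), $\mathcal H^{dn-1}(\mathcal G)>0$. Q.E.D.

Theorem 3 has a meaning for parametric analysis. Since $\mathcal G$ is Borel and countably rectifiable, the Crofton formula [17, 3.2.26] shows that $\mathcal H^{dn-1}(\mathcal G)=0$ exactly when almost every line misses $\mathcal G$. So $\Omega$ is null if and only if, along almost every line in the data space, the equivalence holds at *all* admissible points.

**Corollary 1.** Let $K_o$ be polyhedral. Then $\mathcal H^{dn-1}(\mathcal G)>0$ if and only if some face of $H$ of dimension less than $m+s$ is not contained in $F$.

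*Proof.* Up to a null set, $E^n$ is the union of the open sets $\operatorname{ri}D-\operatorname{ri}(K_o\cap D^\perp)$, where $D$ runs over the nonempty faces of $H$. On each of them, $\Pi_H$ is the orthogonal projection onto $\operatorname{span}D$, and $\alpha=\dim D$.

If all faces of dimension less than $d$ lie in $F$, then $\Omega$ is null. Otherwise take a minimal face $D\not\subset F$ with $\dim D<d$. As shown in the proof of Lemma A2, $F\cap D$ is not dense in $D$. Hence $\Omega$ contains a nonempty open set. Q.E.D.

**Example 2.** Let $o=1$, $2\le r\le n-1$, and

$$K=\{k\in E^n_+:k_2^2+\dots+k_r^2\le k_1k_{r+1}\}.$$

Then $H=E^r\times E^{n-r}_+$, and its smallest face is $E^r\times\{0\}$. Testing against $\tau^2\delta_1+\tau\delta_2+\delta_{r+1}\in K$ as $\tau\downarrow0$ shows that $-\delta_2\notin F$.

So, for every $W$, exceptional data exist as soon as $m+s\ge3$. They have positive $\mathcal H^{dn-1}$ measure exactly when $m+s>r$. The case $r=2$ attains the first bound of Theorem 2 for all $n\ge3$ and $d\ge3$.

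**Theorem 4.** Let $n>d\ge3$. There is a cone $K$ with $F$ closed such that $\mathcal H^{dn-2}(\mathcal G)>0$ for every $W$.

*Proof.* Take $o=1$ and $K=E^1_+\times L$, where

$$L=\{v\in E^{n-1}:e\cdot v\ge\sqrt{n-2}\,|v|\}.$$

This is a circular cone, and it lies in $E_+^{n-1}$ by the Cauchy–Schwarz inequality. We have $F=H=E^1\times L^+$ and $K_o=\{0\}\times L$.

Consider the nonempty open set of $\eta$ for which $k\ne0$ and $g\notin\mathbb R\delta_1$. On it $\Pi_H$ is smooth, and

$$\begin{gathered}\ker Q=\mathbb Rk,\qquad\ker(I-Q)=\operatorname{span}(\delta_1,g),\\ K_o\cap g^\perp=\mathbb R_+k,\qquad F\cap k^\perp=\mathbb R\delta_1+\mathbb R_+g.\end{gathered}\tag{8}$$

For the first line, note that projection onto $L^+$ acts in the plane through the point and the axis as orthogonal projection onto a boundary ray. Perpendicular to that plane, its derivative is multiplication by the ratio of the distances of image and point from the axis. This ratio lies in $(0,1)$. The second line holds because the nonzero proper faces of a circular cone are rays. Fix such an $\eta$, with $\eta_1$ chosen so that $g$ has coordinates of both signs.

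Next we choose $p$. Since $d\ge3$, we can move from an interior point of $W$ to $\partial W$ while keeping $e\cdot w$ and $e\cdot\mu$ fixed. Boundary points with a unique supporting hyperplane are dense in $\partial W$. So there is $p\in\partial W$ with $w\ne0$ and $\mu\ne0$ for which $C\cap p^\perp$ is a ray. Put $c=0$, $\sigma=|p|$ and $\rho=|g|$.

We claim that (5) has a solution with

$$Z\in\mathcal D,\qquad\operatorname{rank}Z=d,\qquad z_1\notin C\cup(-C).\tag{9}$$

For $Z\in\mathcal A$, the transpose $Z^T$ is an arbitrary linear map $E^d\to g^\perp$ taking $p$ to $k\ne0$. It can be injective because $n-1\ge d$. Adding $uh^T$, with $u\in p^\perp$ and $h$ as in Lemma 5, shows that $z_1$ ranges over all of $p^\perp$. This space has dimension at least two and meets $C\cup(-C)$ in a line. So the last two conditions of (9) hold on a dense open subset of $\mathcal A$, and Lemma 5 proves the claim.

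The construction of $\Phi$ and the relations (6) and (7) remain valid with $E^d$ in place of $W$. In that case $\xi=p$ and $c=0$. Call the resulting map $\Phi^0$. It is smooth near the parameter just chosen.

Take a vector in the kernel of $D\Phi^0$ at this parameter. By (6)–(8), $Z^Tp'=k'\in\mathbb RZ^Tp$. Since $Z^T$ is injective and $p'\perp p$, we get $p'=0$ and $k'=0$. Also $g'=t\delta_1+\tau g$ and $0=Zg'=tz_1$. So $t=0$, and $g'\perp g$ gives $g'=0$. Thus $\Phi^0$ is an immersion there, and is bi-Lipschitz on a neighborhood. Shrink the neighborhood so that (8) and (9) hold throughout it.

Consider any parameter in this neighborhood with $p\in\Gamma$.

- If $Z^Tq\in K_o$, then $g\cdot Z^Tq=0$. By (8) and (9), $q\in\mathbb R_+p\subset\partial W$. So the unit is not DEA-efficient.
- If $\hat g\in F$ and $Z\hat g\in-C$, then $0\le k\cdot\hat g=p\cdot Z\hat g\le0$. By (8), $Z\hat g\in\mathbb Rz_1$, and by (9), $Z\hat g=0$. So the unit is nondominated.

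Hence $\mathcal G$ contains a bi-Lipschitz image of a nonempty open subset of $\Gamma\times\Sigma'\times E^{(d-1)(n-1)}$. Such a subset has positive $\mathcal H^{dn-2}$ measure. Q.E.D.

## 4. Other Returns to Scale

Let $J$ be $\{0\}$, $(-\infty,0]$ or $[0,\infty)$, and add the constraint $e\cdot\lambda-1\in J$ to the definition of $T$. This gives variable, nonincreasing or nondecreasing returns to scale, respectively (compare [2]).

The supporting hyperplane now has an intercept. We call $\mathrm{DMU}_o$ DEA-efficient if there are $p\in\operatorname{Int}W$ and $\pi\in\mathbb R$ with

$$Z^Tp-\pi e\in K_o,\qquad \pi t\ge0\ \text{ for all }t\in J.\tag{10}$$

Necessarily $\pi=p\cdot z_o$. When $W=V\times U$, or when $x_o$ has positive coordinates, one can also normalize $w\cdot x_o=1$. Let $\mathcal G_J$ be the corresponding exceptional set.

**Theorem 5.** For each of the three choices of $J$ and all $m,s\ge1$, DEA efficiency and nondominance of $\mathrm{DMU}_o$ are equivalent for all data if and only if $F$ is polyhedral. The conclusions of Theorem 2 hold for $\mathcal G_J$.

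*Proof.* Put $F_J=\{g\in F:e\cdot g\in J\}$. As in Lemma 1, nondominance means $ZF_J\cap(-C)=\{0\}$.

Condition (10) implies $Z^Tp\in F_J^+$. Conversely, let $Z^Tp\in F_J^+$ and put $\pi=p\cdot z_o$. Testing against $t\delta_o$ for $t\in J$, and against $g-(e\cdot g)\delta_o$ for $g\in F$, gives (10).

Thus nondominance and DEA efficiency are described as in Lemma 1, with $F_J$ and $F_J^+$ in place of $F$ and $K_o$. The cone $F_J$ is $\sigma$-compact, and it is closed or polyhedral whenever $F$ is. The proofs of Lemma 3, of Theorem 2 and of the sufficiency of polyhedrality therefore apply, with $\operatorname{cl}F_J$ in place of $H$.

Let $F$ be nonpolyhedral. If $d\ge3$, use the data (2). The unit is nondominated because $F_J\subset F$, and (3) excludes (10).

If $d=2$, choose $\hat p$ and $z$ as before. The two edges of $W$ lie strictly on opposite sides of the line $z^\perp$. Choose $\bar p\ne0$ on an edge so that $t(\bar p\cdot z)\ge0$ for all $t\in J$. Choose $c\in C\setminus\{0\}$ orthogonal to $\bar p$, and define $Z$ by (2). Again (3) excludes (10).

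If $g\in F_J$ and $Zg\in-C$, then

$$0\ge\bar p\cdot Zg=(e\cdot g)(\bar p\cdot z)+\varepsilon|\bar p|^2\,a\cdot g.$$

Both terms are nonnegative, so $e\cdot g=a\cdot g=0$. By (1), $Zg=\varepsilon(b\cdot g)c\in C$. Hence $Zg=0$, and the unit is nondominated. Q.E.D.

## Appendix

Lemmas A1 and A2 are forms of the theorem of Mirkil [7] and Klee [8] that a convex cone whose plane projections are all closed is polyhedral. We prove the versions needed here.

**Lemma A1.** Let $S\subset E^n$ be a closed convex cone such that $S+\mathbb Ra$ is closed for every $a\in S$. Then $S$ is polyhedral.

*Proof.* We use induction on the codimension of $S_0=S\cap(-S)$. If $S=S_0$, there is nothing to prove.

Let $a\in S\setminus S_0$. The closed cone $S_a=S+\mathbb Ra$ has a larger lineality space than $S$. It also satisfies the hypothesis, because for $b\in S$ and $t\in\mathbb R$,

$$S_a+\mathbb R(b+ta)=S+\mathbb R(a+b).$$

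So $S_a$ is polyhedral.

Since $S_a$ is the cone generated by $S-a$, it is generated by finitely many points of $S-a$. The convex hull of these points and $0$ is a neighborhood of $0$ in $S_a$. Hence $S$ coincides near $a$ with the polyhedron $a+S_a$.

The pointed cone $S\cap S_0^\perp$ has a compact base, cut out by a hyperplane. By the preceding paragraph, each point of this base has a neighborhood containing only finitely many of its extreme points. By compactness the base is a polytope. So $S=S_0+(S\cap S_0^\perp)$ is polyhedral. Q.E.D.

**Lemma A2.** If $F$ is not polyhedral, there are $a,b\in E^n$ satisfying (1).

*Proof.* Case (i): $K_o$ is not polyhedral. By Lemma A1, there is $a\in K_o$ for which $K_o+\mathbb Ra$ is not closed. Take $b$ in its closure but outside it. Every $g\in F\cap a^\perp$ is nonnegative on $K_o+\mathbb Ra$, so $b\cdot g\ge0$. This gives (1).

Case (ii): $K_o$ is polyhedral. Then $H$ is polyhedral and $F\ne H$. Let $D$ be minimal among the faces of $H$ not contained in $F$, and write $D=H\cap a^\perp$ with $a\in K_o$.

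The convex cone $F\cap D$ contains the relative boundary of $D$. If it were dense in $D$, it would also contain $\operatorname{ri}D$, and hence all of $D$. So it is not dense in $D$. By separation, some $b$ is nonnegative on $F\cap D$ and negative at a point $g\in D$. Since $(b+ta)\cdot g<0$ and $g\in H$, no vector $b+ta$ lies in $K_o$. Q.E.D.

**Lemma A3.** Let $2\le r\le d-1$. On a Borel set of $\xi\in E^d$ of positive measure, $P$ exists, $p=(w,\mu)$ has $w\ne0$ and $\mu\ne0$, $c\ne0$, and

$$\dim\ker(I-P)\le r\le\operatorname{rank}P.$$

*Proof.* Let $L\subset E^d$ be an $r$-dimensional subspace containing $(e,0)$ and $(0,e)$, and let $R$ be the orthogonal projector onto $L$. Define the Lipschitz map

$$\Psi(\xi)=Rp-(I-R)c$$

and the nonempty open set

$$N=\{Rp^0-(I-R)c^0:\ p^0\in\operatorname{Int}W,\ c^0\in(\operatorname{Int}C)\setminus L\}.$$

Given $p^0$ and $c^0$, minimize $c^0\cdot p$ over $\{p\in W:Rp=Rp^0\}$. This set is compact, since it lies in $E^d_+$ and $e\cdot p$ is constant on it. Let $p$ be a minimizer.

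The affine constraint meets $\operatorname{Int}W$. So the normal cone of the feasible set at $p$ is the sum of $L$ and the normal cone of $W$ at $p$ [18, Corollary 23.8.1]. Hence there is $c\in C\cap(c^0+L)$ with $p\cdot c=0$. Then $\Psi(p-c)=Rp^0-(I-R)c^0$. Thus the image of $\Psi$ contains $N$.

On $\Psi^{-1}(N)$ we have $e\cdot w>0$, $e\cdot\mu>0$ and $c\ne0$. By (IV), the derivative

$$D\Psi=RP+(I-R)(I-P)$$

is invertible on a subset of $\Psi^{-1}(N)$ of positive measure on which $P$ exists. There $RP=R\,D\Psi$ has rank $r$, and $(I-R)(I-P)=(I-R)D\Psi$ has rank $d-r$. So $\operatorname{rank}P\ge r$ and $\operatorname{rank}(I-P)\ge d-r$. Q.E.D.
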